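# Learning POMDPs from Episodes and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov models with hidden state are hard to learn in general. Existing guarantees therefore restrict the target, for instance by requiring distinguishable states, or allow the learner to dictate the observations. We show that neither is needed if the learner can be shown that its model is wrong. We give a polynomial-time algorithm that learns any partially observable Markov decision process (POMDP) with $n$ states and horizon $L$ from ordinary episodes and $\tilde O(nL)$ counterexamples. A counterexample is a black-box experiment whose expected outcome differs between the model and the target. This extends Angluin's theorem on finite automata to stochastic systems with hidden state, and the number of counterexamples is optimal up to logarithmic factors. Three consequences require no teacher. Every POMDP is PAC-learnable as a predictor of the outcomes of experiments. Any efficient termination test can be turned into a learning algorithm. The performance of any stochastic finite-memory controller can be copied from black-box access.

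## 1 Introduction

Hidden Markov Models (HMMs) and POMDPs describe systems whose state is seen only through noisy observations. A model of such a system is used to predict what will happen under policies that have not yet been tried. This paper is about learning such a model when nothing is known about the topology of the system.

Algorithms with guarantees have one of two drawbacks. The first is a restriction on the target. Gavaldà, Keller, Pineau and Precup (2006) proposed to learn an HMM by approximating it with a probabilistic deterministic automaton, and their guarantee needs the states of the automaton to be distinguishable. Spectral methods need well-conditioned matrices instead. The second drawback is an unusually strong form of access. Arbitrary HMMs can be learned if the learner may impose any history of observations and sample its continuation (Liu and Moitra, 2025). A physical system lets us choose its inputs, but not its outputs.

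Our starting point is the appendix of Gavaldà et al., where a test compares the current model with the target and decides whether to stop. There, the test plays no part in improving the model. We ask whether the ability to detect that a model is wrong is by itself enough for learning.

We show that it is, for every POMDP and every way of detecting errors. The detector may choose actions adaptively, use private randomness, and compute any function of the trajectory. The learner only runs it as a black box. The algorithm splices runs of the detector on the real system with runs on the current model, and uses the spliced runs to extend a table of statistics. It needs no assumption of distinguishability, observability, mixing or conditioning.

## 2 Background

Let $A$ and $O$ be finite sets of actions and observations. A *step* is a pair $\sigma=(a,o)$ in $\Sigma=A\times O$, and $m=|\Sigma|$. For a trajectory $u=\sigma_1\dots\sigma_t$, we write $u_s$ for its prefix of length $s$. The empty trajectory is $\lambda$. Unmarked norms are Euclidean or spectral.

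An *environment* with horizon $L$ is a nonnegative function $P$ on trajectories of length at most $L$ such that $P(\lambda)=1$ and $\sum_o P(u(a,o))=P(u)$ for all $a$ and all $|u|<L$. Thus $P(u)$ is the probability of the observations in $u$ when the actions in $u$ are played. In an *episode*, the environment is reset, and the learner chooses $L$ actions, seeing an observation after each.

The *rank* of $P$ is the largest rank of the matrices $(P(uw))_{u\in\Sigma^t,\,w\in\Sigma^{L-t}}$. A POMDP with $n$ states has rank at most $n$, as one sees by summing over the state at time $t$. This holds even if its parameters depend on time. An HMM is the case $|A|=1$. We use only the rank bound.

An *experiment* $E$ of length $t$ is a randomized procedure that interacts for $t$ steps and then outputs a number in $[-1,1]$. Let $\pi(u)$ be the probability that it plays the actions of $u$ when given the observations of $u$. Let $\pi(a|u)$ be the conditional law of its next action, and $D(u)$ its expected output given the complete trajectory $u$. Writing $E(u)=\pi(u)D(u)$, its expected output in $P$ is
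$$V(E,P)=\sum_{u\in\Sigma^t}E(u)P(u).$$

The concatenation $\varphi\psi$ runs $\varphi$ and then an independent $\psi$ in the same episode, and multiplies their outputs. We regard a step $(a,o)$ as the experiment that plays $a$ and outputs the indicator of seeing $o$. An experiment can be lengthened by playing a fixed action at the end.

The following is the usual linear representation of an environment, expressed in a barycentric spanner (Awerbuch and Kleinberg, 2008).

**Lemma 1.** *Let $P$ have rank at most $n$. There are vectors $\alpha(u)$ and $\beta_t(w)$ of dimension at most $n$, and matrices $T_{t,\sigma}$, such that*
$$P(uw)=\langle\alpha(u),\beta_{|u|}(w)\rangle,\qquad \alpha(u\sigma)=T_{|u|+1,\sigma}\,\alpha(u),\qquad \beta_{t-1}(\sigma w)=T_{t,\sigma}^\top\beta_t(w).$$
*Moreover, $\|\alpha(u)\|_\infty\le P(u)$, and each coordinate of $\beta_t$ is an environment with horizon $L-t$.*

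*Proof.* Consider the environments $P(u\,\cdot)/P(u)$ with $|u|=t$ and $P(u)>0$. They span a space $\mathcal V_t$ of dimension at most $n$, because their values on short trajectories are sums of values on complete ones. Among them, choose a basis with the largest absolute determinant, and take it as the coordinates of $\beta_t$. By Cramer's rule, all the others have coefficients in $[-1,1]$ in this basis. Let $\alpha(u)$ be the coefficient vector of $P(u\,\cdot)$. Let $T_{t,\sigma}$ be the matrix of the map $f\mapsto f(\sigma\,\cdot)$ from $\mathcal V_{t-1}$ to $\mathcal V_t$. ∎

For experiments $\varphi$ of length $t$ and $\psi$ of length $L-t$, define their *vectors*
$$\alpha(\varphi)=\sum_u\varphi(u)\alpha(u),\qquad \beta_t(\psi)=\sum_w\psi(w)\beta_t(w).$$
By Lemma 1, these have entries in $[-1,1]$, and $V(\varphi\psi,P)=\langle\alpha(\varphi),\beta_t(\psi)\rangle$. The learner never sees these vectors.

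## 3 Approximating POMDPs with respect to experiments

Gavaldà et al. measure accuracy by the $L_\infty$ distance between trajectory distributions. This says little about long trajectories, all of which may have tiny probability. We allow accuracy to be measured by any experiment.

**Definition 1.** *Let $Q$ be an environment, regarded as a model of $P$. Let $E$ be an experiment of length $L$ with outputs in $[0,1]$. Its **gap** is $|V(E,P)-V(E,Q)|$. It is an **$\varepsilon$-counterexample** if its gap is at least $\varepsilon$.*

Learning proceeds in rounds. The learner runs some episodes and proposes a model. A *teacher* then either accepts the model or returns an $\varepsilon$-counterexample. The learner can run the counterexample from its start, with fresh randomness, but cannot inspect or rewind it. The teacher may be adaptive and computationally unbounded.

**Theorem 1.** *There is a learner which, given $n$ and $\varepsilon,\delta\in(0,1)$, has the following properties for every environment of rank at most $n$ and every teacher.*

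1. *With probability at least $1-\delta$, the teacher accepts after fewer than $N$ counterexamples, where*
$$N=O\big(nL\log(nmL/\varepsilon)+\log(1/\delta)\big).$$
2. *The running time, the number of episodes and the number of runs of counterexamples are polynomial in $n,m,L,1/\varepsilon$ and $\log(1/\delta)$.*
3. *Every proposed model is described by $O(mLN^2\log(nmLN/\varepsilon))$ bits. Its conditional probabilities can be computed in time polynomial in this size.*

If the teacher accepts only when no counterexample exists, then under every policy the final model is within total variation distance $\varepsilon$ of the target.

This cannot be achieved from episodes alone. Combination locks require exponentially many episodes (Krishnamurthy et al., 2016). Even without actions, the problem contains learning parities with noise (Kearns et al., 1994). Theorem 1 shows that both difficulties lie entirely in finding an experiment on which the model fails. Appendix A shows that the number of counterexamples is nearly optimal.

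## 4 A learning algorithm

The algorithm keeps lists of experiments, estimates tables from them, and defines a model from the tables. Its parameters are
$$K=(m+2)N,\qquad \kappa=4LK,\qquad C=L(n+1)K\kappa,\qquad R=4LC/\varepsilon,$$
and $\tau$, the largest power of two not exceeding $\varepsilon/(24LmRC)$. Here $N$ is the least positive integer with
$$N-1\ \ge\ 8Ln\log_2(1+Nn/\tau^2)+8\ln(2/\delta).\tag{1}$$
Since $1/\tau$ is polynomial in $n,m,L,N$ and $1/\varepsilon$, this $N$ has the order stated in Theorem 1.

**The tables.** For each time $t$ there is a list $\Phi_t$ of $N$ experiments of length $t$, and a list $\Psi_t$ of $N$ experiments of length $L-t$. Initially all entries output $0$, except the first entries of $\Phi_0$ and of each $\Psi_t$, which output $1$.

Let $X_t$ and $Y_t$ be the matrices whose columns are the vectors of the experiments in $\Phi_t$ and $\Psi_t$. The tables are the $N\times N$ matrices
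$$H_t=Y_t^\top X_t,\qquad M_{t,\sigma}=Y_t^\top T_{t,\sigma}X_{t-1}.$$
Their entries are of the form $V(\varphi\psi,P)$ and $V(\varphi\sigma\psi,P)$, so they can be estimated from episodes. We call the estimates $\hat H_t,\hat M_{t,\sigma}$ *accurate* if every entry is within $\tau/N$ of its true value. In that case,
$$\hat H_t=H_t+\tau\Delta_t,\qquad \hat M_{t,\sigma}=M_{t,\sigma}+\tau\Delta_{t,\sigma},\qquad \|\Delta_t\|,\|\Delta_{t,\sigma}\|\le1.\tag{2}$$

**The model.** We set $Q(\lambda)=1$ and $Q(u\sigma)=Q(u)Q(\sigma|u)$, and define $Q(\sigma|u)$ by induction on $|u|$. Let $u=\sigma_1\dots\sigma_t$ with $t<L$. The numbers $q_s=Q(\sigma_s|u_{s-1})$ are already defined for $s\le t$. Put $z_0=(1,0,\dots,0)^\top$, and choose $z_1,\dots,z_t\in\mathbb R^N$ to minimize
$$\sum_{s=1}^t\big(\|z_s\|^2+\|r_s\|^2\big),\qquad\text{where}\quad r_s=\frac{\hat M_{s,\sigma_s}z_{s-1}-q_s\hat H_sz_s}{\tau}.\tag{3}$$
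This least-squares problem has a unique solution. Let $J(u)$ be its value, and put $\Lambda(u)=\lfloor\sqrt{J(u)}\rfloor+1$. Then all $z_s$ and $r_s$ have norm at most $\Lambda(u)$.

Intuitively, $X_sz_s$ is a belief state, and $r_s$ measures its departure from Bayesian updating. All the beliefs are recomputed whenever the trajectory grows, so $z_s$ and $r_s$ depend on the whole of $u$.

Let $p(\sigma|u)$ be the first entry of $\hat M_{t+1,\sigma}z_t$. For each action $a$, normalize the positive part of $p((a,\cdot)|u)$ to a distribution on $O$, using the uniform distribution if the positive part is zero. Round it to a strictly positive distribution with entries of $O(\log(m/\tau))$ bits, moving it by at most $\tau$ in $L_1$. The result is $Q((a,\cdot)|u)$.

**The candidates.** Suppose the teacher returns $E$, with associated functions $\pi$ and $D$. For $1\le s\le t=|u|<L$, collect the solution of (3) into two vectors in $\mathbb R^K$:
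$$f_s(u)=\Big(z_s,\ q_sr_s,\ \big(\mathbf 1[\sigma_{s+1}=\sigma]\,r_{s+1}\big)_{\sigma\in\Sigma}\Big),$$
$$g_s(u)=\Big(r_s,\ q_sz_s,\ \big(\mathbf 1[\sigma_s=\sigma]\,z_{s-1}\big)_{\sigma\in\Sigma}\Big).$$
Here and below, terms containing $r_{t+1}$ are zero. All entries are at most $\Lambda(u)$ in absolute value.

Let $\gamma(u)=1$ if $\Lambda(u_s)\le R$ for all $s\le|u|$, and $\gamma(u)=0$ otherwise. Let $\xi(u,a)$ be the sign of $\sum_op((a,o)|u)-1$. The *checks at level $t$* are the following functions of $u\sigma$, where $|u|=t$ and $\sigma=(a,o)$:
$$\chi^1_t=\gamma(u)\,\mathbf 1[p(\sigma|u)<0],\qquad \chi^2_t=\gamma(u)\,\xi(u,a),\qquad \chi^3_t=\gamma(u\sigma)\sum_{a'}\pi(a'|u\sigma)\,\xi(u\sigma,a').$$
At level $L-1$, the third is replaced by the two checks $\gamma(u)D(u\sigma)$ and $\gamma(u)(1-D(u\sigma))$.

Every check is at most $\gamma(u)$ in absolute value. When a run of $E$ has produced $u\sigma$, its next action or its final output gives an unbiased estimate of the check that obeys the same bound.

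For $1\le s\le t<L$ and $j\le K$, we define the following *candidate* experiments.

- **For $\Phi_s$.** Run $E$ on the real environment for $s$ steps. Continue this run with observations simulated from $Q$ until it has a trajectory $u$ of length $t$. Output $f_{s,j}(u)/\Lambda(u)$.
- **For $\Psi_s$, one for each check $\chi$ at level $t$.** Run $E$ on a simulation of $Q$ for $s-1$ steps, and answer its next action with a uniformly random observation. Then connect it to the real environment until it has a trajectory $u\sigma$ of length $t+1$. Output the estimate of $\chi(u\sigma)$ multiplied by $g_{s,j}(u)/R$.

Their outputs lie in $[-1,1]$, and their vectors are, respectively,
$$\sum_{|u|=t}f_{s,j}(u)\,\frac{\pi(u)Q(u)}{Q(u_s)\Lambda(u)}\,\alpha(u_s),\tag{4}$$
$$\sum_{|u|=t,\ \sigma}g_{s,j}(u)\,\frac{\pi(u\sigma)\chi(u\sigma)Q(u_{s-1})}{R\,|O|}\,\beta_s(\sigma_{s+1}\dots\sigma_t\sigma).\tag{5}$$

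Each list has at most $\kappa$ candidates. We *merge* them by drawing an independent random sign for each, once and for all. The merged experiment runs a uniformly chosen candidate and multiplies its output by that candidate's sign.

**Table 1.** Learning algorithm

```
Initialize the lists Φ_t and Ψ_t
For i = 1, ..., N-1
    Estimate the tables from fresh episodes                 ESTIMATING
    Propose the model Q defined by (3)
    If the teacher accepts, return Q
    Form the candidates from Q and the counterexample       SPLICING
    For each list Φ_s and Ψ_s with 1 ≤ s < L                MERGING
        Merge its candidates and store the result as entry i+1
Report failure
```

## 5 Analysis

For $Z=X_s$ or $Z=Y_s$, define
$$\|v\|_Z=\big(v^\top(ZZ^\top+\tau^2I)^{-1}v\big)^{1/2}.$$
A candidate for the corresponding list is *new* if its vector $v$ has $\|v\|_Z>\kappa$. We will show that every counterexample produces a new candidate, and that this can happen only a limited number of times. The learner does not need to know which candidates are new.

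**Lemma 2.** *Let $(v_\omega,\nu_\omega,f_\omega)$ be finitely many triples of vectors, with $f_\omega\in\mathbb R^K$. Suppose that $(Z^\top\nu_\omega,\ \tau\nu_\omega)=Uf_\omega$ for a fixed matrix $U$ whose columns have norm at most $n+1$. Suppose also that $\|\sum_\omega f_{\omega,j}v_\omega\|_Z\le\kappa$ for each $j$. Then*
$$\Big|\sum_\omega\langle v_\omega,\nu_\omega\rangle\Big|\le C/L.$$

*Proof.* Let $W=[Z\ \ \tau I]$ and $G=WW^\top$. Then $\nu_\omega=G^{-1}WUf_\omega$. With $v^{(j)}=\sum_\omega f_{\omega,j}v_\omega$, the sum equals $\sum_j\langle W^\top G^{-1}v^{(j)},U_j\rangle$, where $U_j$ is column $j$ of $U$. Since $\|W^\top G^{-1}v\|=\|v\|_Z$, its absolute value is at most $K\kappa(n+1)=C/L$. ∎

In Theorems 2–4, we fix a round and an experiment $E$ as in Definition 1. We assume that **the tables are accurate and no candidate formed from $E$ is new**. We first show that (3) has a small solution on typical simulated trajectories.

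**Theorem 2.** *For every $t<L$, we have $\sum_{|u|=t}\pi(u)Q(u)\Lambda(u)\le C$.*

*Proof.* The case $t=0$ is immediate. Fix $u$ of length $t\ge1$. Setting the gradient of (3) to zero gives
$$\tau z_s=q_s\hat H_s^\top r_s-\hat M_{s+1,\sigma_{s+1}}^\top r_{s+1}.\tag{6}$$
Take the inner product with $z_s$, sum over $s$, and use the definition of $r_s$. This yields
$$\tau J(u)=\langle r_1,\hat M_{1,\sigma_1}z_0\rangle.\tag{7}$$

Define
$$b_s=\frac{\alpha(u_s)}{Q(u_s)},\qquad \nu_s=\frac{q_sY_sr_s-T_{s+1,\sigma_{s+1}}^\top Y_{s+1}r_{s+1}}{\tau}.$$
Since $T_{s+1,\sigma_{s+1}}b_s=q_{s+1}b_{s+1}$, the following sum telescopes:
$$\tau\sum_{s=1}^t\langle b_s,\nu_s\rangle=\langle q_1b_1,Y_1r_1\rangle=\langle r_1,M_{1,\sigma_1}z_0\rangle.$$
By (2) and (7), $J(u)\le\sum_s\langle b_s,\nu_s\rangle+\Lambda(u)$. As $J(u)\ge(\Lambda(u)-1)^2$, we obtain
$$\Lambda(u)\le3+\sum_{s=1}^t\frac{\langle b_s,\nu_s\rangle}{\Lambda(u)}.\tag{8}$$

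Now fix $s$ and let $u$ vary. By (2) and (6),
$$X_s^\top\nu_s=z_s-\Delta_s^\top(q_sr_s)+\Delta_{s+1,\sigma_{s+1}}^\top r_{s+1},$$
and by definition,
$$\tau\nu_s=Y_s(q_sr_s)-T_{s+1,\sigma_{s+1}}^\top Y_{s+1}r_{s+1}.$$
Hence $(X_s^\top\nu_s,\tau\nu_s)=Uf_s(u)$ for a matrix $U$ that does not depend on $u$. The columns of $Y_s$ and of $T_{s+1,\sigma}^\top Y_{s+1}$ are vectors of experiments, so they have norm at most $\sqrt n$. The columns of $U$ therefore have norm at most $n+1$.

Apply Lemma 2 with $Z=X_s$, $\omega=u$ and $v_u=\pi(u)Q(u)b_s/\Lambda(u)$. Its second hypothesis holds because the candidates with vectors (4) are not new. Thus each of the $t$ terms of the sum in (8) has average at most $C/L$ under the distribution $\pi(u)Q(u)$. Finally, $3+tC/L\le C$. ∎

Next we show that the raw predictions $p$ agree with the target on every check. Put $\theta=\tau mRC$, so that $\tau\le\theta\le\varepsilon/(24L)$.

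**Theorem 3.** *For every check $\chi$ at level $t$,*
$$\Big|\sum_{|u|=t,\ \sigma}\pi(u\sigma)\chi(u\sigma)\big(P(u\sigma)-Q(u)p(\sigma|u)\big)\Big|\le\theta.$$

*Proof.* Fix $u\sigma$. For $0\le s\le t$, put $w_s=\sigma_{s+1}\dots\sigma_t\sigma$ and
$$c_s=Q(u_s)\langle X_sz_s,\beta_s(w_s)\rangle.$$
Then $c_0=P(u\sigma)$. The first column of $Y_{t+1}$ is $\beta_{t+1}(\lambda)$, so $c_t$ is $Q(u)$ times the first entry of $M_{t+1,\sigma}z_t$. By Lemma 1,
$$c_{s-1}-c_s=\tau Q(u_{s-1})\langle\rho_s,\beta_s(w_s)\rangle,\qquad\text{where}\quad \rho_s=\frac{T_{s,\sigma_s}X_{s-1}z_{s-1}-q_sX_sz_s}{\tau}.$$
Summing over $s$ and using (2),
$$P(u\sigma)-Q(u)p(\sigma|u)=\tau\sum_{s=1}^tQ(u_{s-1})\langle\rho_s,\beta_s(w_s)\rangle+\eta(u\sigma),\tag{9}$$
where $|\eta(u\sigma)|\le\tau\Lambda(u)Q(u)$.

Multiply (9) by $\pi(u\sigma)\chi(u\sigma)$ and sum over $u\sigma$. Since $\chi$ vanishes when $\Lambda(u)>R$, the terms $\eta$ contribute at most $\tau R|O|$ in absolute value.

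For the term with index $s$, equations (2) and (3) give
$$Y_s^\top\rho_s=r_s+\Delta_s(q_sz_s)-\Delta_{s,\sigma_s}z_{s-1},$$
and by definition,
$$\tau\rho_s=-X_s(q_sz_s)+T_{s,\sigma_s}X_{s-1}z_{s-1}.$$
As before, $(Y_s^\top\rho_s,\tau\rho_s)=Ug_s(u)$ for a fixed $U$ whose columns have norm at most $n+1$. Apply Lemma 2 with $Z=Y_s$, $\omega=u\sigma$ and
$$v_{u\sigma}=\frac{\pi(u\sigma)\chi(u\sigma)Q(u_{s-1})}{R|O|}\,\beta_s(w_s).$$
Its second hypothesis holds because the candidates with vectors (5) are not new. So this term contributes at most $\tau R|O|\,C/L$ in absolute value. The total is at most $\tau Rm(1+tC/L)\le\theta$. ∎

It remains to show that turning $p$ into a probability distribution changes it very little.

**Theorem 4.** *The gap of $E$ is at most $\varepsilon/2$.*

*Proof.* Let $\mathrm{err}_{-1}=0$ and
$$\mathrm{err}_t=\sum_{|u|=t,\ \sigma}\pi(u\sigma)\gamma(u)\,\big|Q(u)p(\sigma|u)-Q(u\sigma)\big|.$$
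Our normalization moves a real vector $p$, with positive part $p_+$ and negative part $p_-$, by an $L_1$ distance of at most
$$\|p_-\|_1+\big|\|p_+\|_1-1\big|\ \le\ 2\|p_-\|_1+\Big|\sum_op_o-1\Big|.$$
Including the rounding, we get $\mathrm{err}_t\le2I_1+I_2+\tau$, where
$$I_1=-\sum_{u,\sigma}\pi(u\sigma)\chi_t^1(u\sigma)Q(u)p(\sigma|u),$$
$$I_2=\sum_{u,\sigma}\pi(u\sigma)\chi_t^2(u\sigma)Q(u)p(\sigma|u)-\sum_u\pi(u)h(u)Q(u),$$
and $h(u)=\gamma(u)\sum_a\pi(a|u)\xi(u,a)$.

Since $P$ and $\chi^1_t$ are nonnegative, Theorem 3 gives $I_1\le\theta$. Since $\sum_oP(u(a,o))=P(u)$, Theorem 3 applied to $\chi^2_t$ gives
$$I_2\le\theta+\sum_{|u|=t}\pi(u)h(u)\big(P(u)-Q(u)\big).$$
The last sum is zero for $t=0$. For $t\ge1$, the function $h$ is the check $\chi^3_{t-1}$, so the sum is at most $\theta+\mathrm{err}_{t-1}$. Therefore $\mathrm{err}_t\le\mathrm{err}_{t-1}+5\theta$, and $\mathrm{err}_{L-1}\le5L\theta$.

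Now take the check $\chi=\gamma(u)D(u\sigma)$ at level $L-1$. Since $D\ge0$,
$$V(E,P)\ \ge\ \sum_{u,\sigma}\pi(u\sigma)\chi(u\sigma)P(u\sigma)\ \ge\ \sum_{u,\sigma}\pi(u\sigma)\chi(u\sigma)Q(u\sigma)-6L\theta.$$
When $E$ is run on $Q$, Theorem 2 and Markov's inequality show that $\gamma(u)=0$ with probability at most $LC/R=\varepsilon/4$. Hence $V(E,P)\ge V(E,Q)-\varepsilon/2$. The same argument with $1-D$ in place of $D$ gives $V(E,P)\le V(E,Q)+\varepsilon/2$. ∎

*Proof of Theorem 1.* Estimate each table entry from $O(N^2\tau^{-2}\log(mLN/\delta))$ episodes, and store it with $O(\log(N/\tau))$ bits. By Hoeffding's inequality, the tables of all rounds are accurate with probability at least $1-\delta/2$.

Consider the potential
$$\sum_Z\log_2\det\big(I+ZZ^\top/\tau^2\big),$$
where $Z$ ranges over $X_s$ and $Y_s$ for $1\le s<L$. It lies between $0$ and $2Ln\log_2(1+Nn/\tau^2)$, which is at most $(N-1)/4$ by (1). An update replaces a zero column of $Z$ by a vector $v$, and so multiplies the determinant by $1+\|v\|_Z^2$. In particular, the potential never decreases.

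Suppose a round has accurate tables and ends with an $\varepsilon$-counterexample. By Theorem 4, some list has a new candidate, with vector $v_0$. Fix the signs of the other candidates for that list, and let $v'$ be the signed sum of their vectors. By the triangle inequality, at least one of $\|v'+v_0\|_Z$ and $\|v'-v_0\|_Z$ exceeds $\kappa$. There are at most $\kappa$ candidates, so with probability at least $1/2$ the merged experiment has $\|v\|_Z>1$. The potential then rises by at least $1$.

The signs are drawn after the teacher has answered, so this probability bound holds conditionally on the entire past. At most $(N-1)/4$ such rises can occur. By the Azuma–Hoeffding inequality, the probability that all $N-1$ rounds have accurate tables and end with counterexamples is at most $e^{-(N-1)/8}\le\delta/2$. This proves part 1.

A model consists of $O(mL)$ tables. Evaluating it requires at most $L$ least-squares problems, each with at most $LN$ variables and coefficients of $O(\log(mN/\tau))$ bits. This proves part 3.

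A stored experiment runs one counterexample once and evaluates one earlier model. A model calls no experiment. Calls therefore do not nest from round to round, which proves part 2. ∎

## 6 Illustration

We give three settings in which the learner can act as its own teacher. In each, $P$ is any environment of rank at most $n$. "Polynomial" refers to $n,m,L,1/\varepsilon$ and $\log(1/\delta)$, with black-box calls counted at unit cost.

Consider first a simulator that must predict the values of policies drawn from an unknown population. A policy together with a total reward in $[0,1]$ is an experiment. Importance sampling from random actions can require a number of episodes exponential in $L$ (Kearns et al., 1999).

**Corollary 1.** *Let $\mathcal D$ be any distribution over experiments as in Definition 1, from which the learner can draw black boxes. In polynomial time, and with probability at least $1-\delta$, the learner finds a model such that*
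$$\Pr_{E\sim\mathcal D}\big[\text{the gap of }E\text{ exceeds }\varepsilon\big]\le\varepsilon.$$

*Proof.* We use Angluin's conversion from counterexamples to random examples. Run Theorem 1 with parameters $\varepsilon/2$ and $\delta/3$. For each model, draw $\lceil\varepsilon^{-1}\ln(3N/\delta)\rceil$ experiments and estimate their gaps to within $\varepsilon/4$. Use enough episodes that all estimates in all rounds succeed with probability $1-\delta/3$.

Return an experiment whose estimate is at least $3\varepsilon/4$, and accept if there is none. Returned experiments are $\varepsilon/2$-counterexamples. A model that violates the conclusion escapes detection with probability at most $\delta/(3N)$. ∎

Next consider a termination test. By this we mean any randomized algorithm that reads the description of a model, runs at most $k$ adaptive episodes in an environment, and accepts or rejects.

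**Corollary 2.** *Given such a test, the learner finds a model $Q$ on which the test's acceptance probabilities in the environments $P$ and $Q$ differ by at most $\varepsilon$. It succeeds with probability at least $1-\delta$, in time polynomial in $k$ and the other parameters. The size of $Q$ depends only polylogarithmically on $k$.*

*Proof.* For a proposed $Q$, let $h_i$ be the acceptance probability when the first $i$ episodes are run in $P$ and the rest in $Q$. Define an experiment $E$ as follows. It picks $i$ uniformly from $\{1,\dots,k\}$ and runs the test. It uses $P$ for the episodes before the $i$th, the environment under study for the $i$th, and $Q$ for the later ones. It outputs the verdict. Then
$$V(E,P)-V(E,Q)=(h_k-h_0)/k.$$
The preliminary episodes can be run in advance, so one copy of the environment suffices.

Apply Theorem 1 with parameters $\varepsilon/(2k)$ and $\delta/2$. In each round, estimate $|h_k-h_0|$ to within $\varepsilon/4$, with failure probability $\delta/(2N)$. Return $E$ if the estimate is at least $3\varepsilon/4$, and accept otherwise. ∎

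Because of the size bound, the test may run for any fixed polynomial in the size of the model. Suppose that, for some class of POMDPs, such a test accepts a model in its own environment and rejects inaccurate models, each with probability at least $2/3$. Then Corollary 2 with $\varepsilon=1/4$ shows that the class is efficiently PAC-learnable.

A test may also run a planner on $Q$, execute the resulting policy, and accept with probability equal to the reward. Corollary 2 then gives a model that this planner cannot exploit: the policy it finds earns in reality what the model predicts, up to $\varepsilon$.

Finally, we exchange the roles of agent and environment. A stochastic controller with $n$ memory states is an environment of rank at most $n$, whose "actions" are its inputs. Any partner that interacts with it and awards a score in $[0,1]$ is an experiment. Applying Corollary 1 to this one experiment gives the following.

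**Corollary 3.** *Suppose the learner can run independent black-box sessions with an $n$-state stochastic controller and with an arbitrary partner. In polynomial time, and with probability at least $1-\delta$, it builds a stand-alone controller whose expected score with that partner is within $\varepsilon$ of the original's.*

For example, consider an authentication protocol that exchanges $L$ bits. The prover may hold a read-only key of any length and use fresh randomness. Suppose it keeps only $b$ bits of working memory from one step to the next, and both parties restart in each session. An attacker who can sit between the parties and see the verdicts can then impersonate the prover after $\mathrm{poly}(2^b,L,1/\varepsilon)$ work, losing at most $\varepsilon$ in acceptance probability. Gilbert et al. (2005) found an attack of this kind on one protocol based on noisy parities. Corollary 3 gives one for every protocol whose prover has logarithmic working memory.

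## 7 Discussion and future work

Learning from queries and counterexamples is due to Angluin (1987), and our tables descend from hers. Beimel et al. (2000) treat weighted automata, given exact values on chosen strings. Kakade et al. (2023) and Liu and Moitra (2025) learn HMMs from queries conditioned on chosen observations. Tappler et al. (2019) work with sampled episodes and prove convergence in the limit, for systems whose state is determined by the trajectory. To our knowledge, Theorem 1 is the first polynomial guarantee for general hidden state in which the learner controls only the actions.

Without a teacher, guarantees in total variation rest on distinguishability (Ron et al., 1995; Clark and Thollard, 2004), rank conditions (Mossel and Roch, 2005; Hsu et al., 2012) or observability (Jin et al., 2020). Models that fool a given family of tests are usually built by boosting (Trevisan et al., 2009; Cao and Vempala, 2025). These constructions incorporate the tests, so their size grows with that of the tests. The size of our model does not depend on the complexity of the counterexamples. Naor and Rothblum (2006) showed that one-way functions prevent efficient impersonation in general, so Corollary 3 needs some restriction such as bounded memory.

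Two ingredients of the proof have close precedents. Golowich, Liu and Shetty (2025) control errors by solving a convex program over the whole history, and enlarge a set of continuations using an elliptical potential. They do so for models of low logit rank, with queries at chosen histories. The potential itself is standard in linear bandits (Dani et al., 2008). What we add is the construction of experiments from the solution of (3) and a black-box counterexample, together with Theorems 2–4. These theorems apply even when the model is far from the target in total variation.

The result has limitations. The polynomial has high degree, and we make no claim of practicality. The learned model can be simulated and evaluated efficiently, but it is not itself a small POMDP. The learner also needs resets. It remains open whether resets can be dispensed with, and whether a similar guarantee holds for targets at a small constant distance from low rank.

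## Appendix A: A lower bound on the number of counterexamples

For learners that use polynomially many episodes, the number of counterexamples in Theorem 1 is optimal up to logarithmic factors. This holds regardless of running time.

**Theorem 5.** *Let $|A|=|O|=2$, $n\ge2$ and $\varepsilon\le1/2$. Consider a learner that uses at most $S$ episodes. Put $\ell=\lceil\log_2(2(S+n)L)\rceil$, and suppose $L\ge2\ell$. There are an environment of rank at most $n$, a teacher, and a number $k\ge nL/(12\ell)$ such that, with probability at least $1/2$, each of the learner's first $k$ models is answered with an $\varepsilon$-counterexample.*

*Proof.* Let $n'$ be the largest power of two not exceeding $n/2$. The first $\log_2n'$ actions select one of $n'$ tracks. Since $\log_2 n'\le\ell$, there is room after them for $L'=\lfloor L/\ell\rfloor-1\ge L/(3\ell)$ blocks of length $\ell$.

Each pair of a track and a block is a *lock*, with an independent uniform secret in $A^\ell$. The observation at the end of a block is $1$ if the actions in the block spell the secret. All other observations are $0$. The environment needs to remember only the track and whether the current block has matched so far, so its rank is at most $n$. There are $k=n'L'\ge nL/(12\ell)$ locks.

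A *probe* of a lock selects its track, plays a given word in its block and a fixed action elsewhere, and outputs the observation at the end of the block. In round $i$, the teacher returns the first probe of lock $i$ that is an $\varepsilon$-counterexample, if there is one. We also reveal the secret of that lock, which can only help the learner.

If there is no such probe, then the secret is the unique word whose probe has value above $1/2$ in the model. Thus each model makes at most one guess at an unrevealed secret, and each episode makes at most $L$ guesses.

Compare this with the process in which unrevealed locks never open and the teacher always continues, returning an arbitrary probe if necessary. The two processes agree until a guess is correct. In the second, every guess is independent of the secret it targets. The probability of any correct guess is therefore at most $(SL+k)2^{-\ell}\le1/2$. Averaging over the secrets gives a fixed environment with the stated property. ∎
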